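# Depth Doubles the Local Approximation Order of Logistic Neural Network Operators at All but Finitely Many Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Costarelli proved density theorems for deep neural network (NN) operators with integer weights, and suggested that additional layers improve their order of approximation. We study this question for the uniform error on subintervals of $(-1,1)$, taken over the unit ball of $C^2[-1,1]$, as a function of the total size $N$ of the network. For the logistic, hyperbolic tangent and error function activations, the best error with any bounded number of layers has exact order $N^{-1}$ on every compact subinterval. If the number of layers may grow, then every point outside a finite set of rationals has a neighbourhood on which the best error is at most $N^{-2}\exp(C(\log\log N)^3)$. No choice of depth and widths gives an order better than $N^{-2}$ on an interval, or better than $N^{-1}$ at the endpoints $\pm1$.

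**Keywords:** deep neural networks, neural network operators, order of approximation, lower bounds, sigmoidal functions, circle diffeomorphisms.

**AMS Subject Classification:** 41A25; 41A30; 37E10.

## 1 Introduction

Neural network (NN) operators are a constructive tool of approximation: their weights and thresholds are prescribed, and their coefficients are samples of the target function. They go back to Cardaliaguet and Euvrard [2], and were developed for general sigmoidal activations by Costarelli and Spigler [5]. For one layer, best orders and inverse theorems have been studied by Coroianu and Costarelli [3]. Higher orders have been obtained by modifying the operators, for instance through linear combinations [6].

Costarelli [4] introduced a multi-layer version, whose only free parameters are the widths of the layers, and proved that it approximates every continuous function on $[-1,1]$. Sharma and Singh [11] obtained density results for a Kantorovich variant. On the basis of graphical examples, it was suggested in [4] that the order of approximation improves with the number of layers, and the question was left open. Depth is known to improve the rates of ReLU networks whose inner weights are adapted to the target [12]. Here, however, every inner layer is merely a prescribed approximation of the identity, and one might expect the errors to accumulate.

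In this paper we show that they can be made to cancel, and we determine the largest exponent that can be reached. Let $E_{N,m}(K)$ be the least error on $K$, over the unit ball of $C^2[-1,1]$, of an operator with at most $m$ layers and size at most $N$. Let $E_N(K)$ be the same quantity with unrestricted depth. For the logistic function we prove that

$$E_{N,m}(K)\asymp N^{-1}\quad\text{for every fixed }m,\qquad\text{whereas}\qquad E_N(K)=N^{-2+o(1)}.$$

The first relation holds on every compact interval $K\subset(-1,1)$. The second holds on sufficiently small neighbourhoods of all but finitely many points. A local formulation is necessary, since at $\pm1$ no depth improves on $N^{-1}$. To our knowledge, this is the first proof that depth can raise the order of the operators of [4].

At the scale of its nodes, a wide layer acts as a circle diffeomorphism. We therefore need short compositions of such maps, without inverses, that are extremely close to the identity. The idea of repeatedly cancelling first-order errors by averaging over an approximately realized finite group comes from the inverse-free Solovay–Kitaev algorithm of Bouland and Giurgică-Tiron [1] and the work cited there. A version that is uniform in the generators appears in [14]. One of our steps is also analogous to the correction of amplitude errors by composite pulses [13]. These works concern matrix groups. Our group is infinite-dimensional, so we need cyclic groups of growing order, and we produce them by multiplying the widths by integers.

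Section 2 contains the definitions and Section 3 the lower bounds. The construction is given in Section 4, and specific activation functions are treated in Section 5.

## 2 Preliminaries

Throughout, $\sigma:\mathbb R\to\mathbb R$ is non-decreasing, has limits $0$ and $1$ at $-\infty$ and $+\infty$, and satisfies:

- $(\Sigma1)$ $\sigma-1/2$ is odd;
- $(\Sigma2)$ $\sigma\in C^2(\mathbb R)$ is concave on $[0,+\infty)$;
- $(\Sigma3)$ $\sigma(x)=O(|x|^{-\alpha})$ as $x\to-\infty$, for every $\alpha>0$.

These are the assumptions of [4], except that $(\Sigma3)$ is required for all $\alpha$. Put $I=[-1,1]$, $\theta(x)=x$, $\phi(x)=\frac12[\sigma(x+1)-\sigma(x-1)]$, and

$$S_n(x)=\sum_{k=-n}^n\phi(nx-k),\qquad G_n(y)=\sum_{k=-n}^n\frac kn\,\phi(ny-k).$$

The function $\phi$ is even, $0\le\phi\le\phi(0)$, $\sum_{k\in\mathbb Z}\phi(u-k)=1$, and $S_n\ge\phi(1)>0$ on $I$ (see [5]). By concavity, $\sigma'(u)\le\sigma(1-|u|)$ for $|u|\ge1$. Hence $\phi$ and $\phi'$ decay faster than any power.

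**Definition 1** ([4]). For $\underline n=(n_1,\dots,n_m)\in\mathbb N_+^m$ and $x\in I$, let

$$y_m(x)=x,\qquad y_{j-1}(x)=\frac{G_{n_j}(y_j(x))}{S_{n_j}(x)},\quad j=m,\dots,1. \tag{2.1}$$

The $m$-layer NN operator is

$$(D_{\underline n}f)(x)=\frac1{S_{n_1}(x)}\sum_{k=-n_1}^{n_1}f\Big(\frac k{n_1}\Big)\phi\big(n_1y_1(x)-k\big).$$

In particular $y_0=D_{\underline n}\theta$, and $m=1$ gives the shallow operator. We call $n_1,\dots,n_m$ the *widths* and $|\underline n|=\sum n_j$ the *size*. The number of neurons is $2|\underline n|+m\le3|\underline n|$.

Let $\|f\|_{C^2}=\max_{0\le i\le 2}\|f^{(i)}\|_\infty$, and let $\|\cdot\|_K$ be the uniform norm on $K\subset I$. We set

$$\mathcal E(\underline n,K)=\sup\{\|D_{\underline n}f-f\|_K:\ f\in C^2(I),\ \|f\|_{C^2}\le1\}.$$

Then $E_N(K)$ is the minimum of $\mathcal E(\underline n,K)$ over $|\underline n|\le N$, and $E_{N,m}(K)$ is the minimum over those vectors that have at most $m$ entries. Intervals are always non-degenerate.

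The behaviour of a wide layer is governed by the odd function

$$h(u)=\sum_{k\in\mathbb Z}k\,\phi(u-k)=u+p(u),\qquad h'(u)=\sum_{k\in\mathbb Z}\sigma'(u-k). \tag{2.2}$$

Here $p$ is $1$-periodic, and the formula for $h'$ follows by shifting the index.

**Lemma 1.** *Let $0<\delta<1$ and $\alpha>0$. On $[-1+\delta,1-\delta]$, the functions $S_n(y)-1$ and $G_n(y)-h(ny)/n$ and their first derivatives are uniformly $O(n^{-\alpha})$. Moreover, if $|x|,|y_1(x)|\le1-\delta$ and $\|f\|_{C^2}\le1$, then*

$$|D_{\underline n}f(x)-f(x)|\le|y_0(x)-x|+C_\delta\big(|y_1(x)-x|^2+n_1^{-2}\big). \tag{2.3}$$

*Proof.* The terms missing from the full series have $|k|>n$, so that $|ny-k|\ge\delta|k|$. This gives the first assertion. Consequently, at the point $x$,

$$D_{\underline n}1=\frac{S_{n_1}(y_1)}{S_{n_1}(x)}=1+O(n_1^{-2}),\qquad D_{\underline n}(\theta-x)=y_0-x+O(n_1^{-2}).$$

Since $\sum_k(u-k)^2\phi(u-k)$ is bounded, also $D_{\underline n}[(\theta-x)^2]=O(|y_1-x|^2+n_1^{-2})$. Taylor's formula and the positivity of $D_{\underline n}$ give (2.3). □

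## 3 Lower bounds for the order of approximation

We begin with two limitations that hold at every depth.

**Theorem 1.** *For every compact interval $K\subset I$ there is $c>0$ such that, for all $m$ and all $\underline n\in\mathbb N_+^m$,*

$$\mathcal E(\underline n,K)\ge c\,n_1^{-2},\qquad \mathcal E(\underline n,\{-1\})=\mathcal E(\underline n,\{1\})\ge c\,n_1^{-1}.$$

*Proof.* For the first bound we may assume $\mathcal E(\underline n,K)\le1/2$, so that $D_{\underline n}1\ge1/2$ on $K$. Some $x_0\in K$ has distance at least $d=|K|/(4n_1)$ from all the nodes $k/n_1$. The function $f=(\theta-x_0)^2/4$ satisfies $\|f\|_{C^2}\le 1$, $f(x_0)=0$ and $D_{\underline n}f(x_0)\ge d^2/8$.

The two endpoint errors are equal by symmetry; call them $e$. The weight of $f(1)$ in $D_{\underline n}f(1)$ is at most $\phi(0)/(\phi(0)+\phi(1))=:1-\kappa$, with $\kappa>0$. The other weights thus add up to at least $\kappa-e$. Taking $f=(1-\theta)/2$ gives $e\ge(\kappa-e)/(2n_1)$, whence $e\ge\kappa/(3n_1)$. □

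Next we show that boundedly many layers cannot beat the first order on any interval, however the widths are chosen.

**Theorem 2.** *Suppose that $\sigma$ is real analytic, that $h\ne\mathrm{id}$, and that $h$ extends meromorphically to $\mathbb C$. Fix $m$ and a compact interval $K\subset(-1,1)$. There is $c>0$ such that*

$$\|D_{\underline n}\theta-\theta\|_K\ge\frac c{\max_j n_j} \tag{3.1}$$

*for all $\underline n\in\mathbb N_+^m$ with $\max_jn_j$ sufficiently large. Consequently, $E_{N,m}(K)\asymp N^{-1}$.*

*Proof.* By analyticity and concavity $\sigma'>0$, so $h'>0$. Suppose that (3.1) fails. Then there is a sequence of vectors with $\nu:=\max_j n_j\to\infty$ and $\nu\|y_0-\theta\|_K\to0$. After passing to a subsequence, each $n_j$ is either constant (we call $j$ *narrow*) or tends to infinity (*wide*), and $n_j/\nu\to\lambda_j\in[0,1]$.

*Step 1: the limit at scale one.* Put $Y_m=\theta$. Define $Y_{j-1}=G_{n_j}(Y_j)/S_{n_j}$ for narrow $j$, and $Y_{j-1}=Y_j$ for wide $j$. These functions are odd and analytic on $(-1,1)$. We claim that, after shrinking $K$, we have $y_j\to Y_j$ uniformly on $K$, no $Y_j$ is constant, and $|Y_j|<1$ on $K$ for wide $j$.

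Observe that $y_j(x)$ cannot tend to $0$ at a point $x\in K\setminus\{0\}$. Indeed, $G_n(0)=0$ and Lemma 1 would then give $y_0(x)\to0$.

Now assume that $y_j\to Y_j$ uniformly on $K$. By the observation $Y_j\not\equiv0$, so this odd analytic function is non-constant on every interval. If $j$ is narrow, clearly $y_{j-1}\to Y_{j-1}$. If $j$ is wide and $|Y_j(x)|>1$ for some $x\in K$, the decay of $\phi$ gives $y_{j-1}(x)\to0$, which is excluded. We can therefore shrink $K$ so that $|Y_j|<1$ on it, and Lemma 1 gives $y_{j-1}\to Y_{j-1}$. The claim follows by downward induction.

For narrow $j$, the odd analytic function $G_{n_j}$ is non-constant, because $Y_{j-1}\not\equiv0$. Shrinking $K$ again, we may assume that $G_{n_j}'(Y_j)\ne0$ on $K$ for all narrow $j$.

*Step 2: the limit at scale $1/\nu$.* From (2.1),

$$y_{j-1}'=\frac{G'_{n_j}(y_j)}{S_{n_j}}\,y_j'-\frac{G_{n_j}(y_j)S'_{n_j}}{S_{n_j}^2}. \tag{3.2}$$

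By Lemma 1, all $y_j'$ are uniformly bounded on $K$, and $y'_{j-1}=h'(n_jy_j)y_j'+o(1)$ for wide $j$.

Let $s$ be the largest index with $\lambda_s>0$. Since $Y_s$ is non-constant, the mean value theorem gives points $x_\nu$, in a fixed compact subset of the interior of $K$, at which $|y_s'|$ is bounded away from zero. We may assume that $x_\nu$ converges and that $n_jy_j(x_\nu)\to\beta_j$ modulo $1$.

By (3.2) and downward induction, the functions $\nu[y_j(x_\nu+u/\nu)-y_j(x_\nu)]$ converge in $C^1_{\rm loc}(\mathbb R)$ to functions $z_j(u)$. These satisfy $z_m(u)=u$ and

$$z_{j-1}(u)=\begin{cases}\lambda_j^{-1}\big[h(\beta_j+\lambda_jz_j(u))-h(\beta_j)\big],&\lambda_j>0,\\[2pt] a_jz_j(u)+b_ju,&\lambda_j=0,\end{cases} \tag{3.3}$$

with constants $a_j\neq0$ and $b_j$. In particular, $z_s$ is linear with non-zero slope. Our assumption on the error gives $z_0(u)=u$.

*Step 3: analytic continuation.* The complement of a closed countable subset of $\mathbb C$ is connected. By (3.3) and induction, each $z_j$ extends holomorphically to such a complement, which contains $\mathbb R$.

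We claim that if $z_{j-1}$ is linear, then so is $z_j$, and moreover $z_j\equiv0$ when $\lambda_j>0$. The case $\lambda_j=0$ is clear. If $\lambda_j>0$, put $\zeta=\beta_j+\lambda_jz_j$, so that $\ell=h\circ\zeta$ is affine.

Suppose that $\ell$ is not constant. Then $\zeta(\ell^{-1}(h(w)))=w$ for real $w$, hence for all $w$ outside a closed countable set. So $h$ is injective outside a countable set. Being an open map, it is injective on $\mathbb C$, and is therefore a Möbius transformation. It fixes every integer, so $h=\mathrm{id}$, contrary to the hypothesis. Thus $\ell$ is constant, and $z_j\equiv z_j(0)=0$.

Applying the claim for $j=1,\dots,s$, we obtain $z_s\equiv0$. This contradicts Step 2 and proves (3.1).

Finally, (3.1) for each depth up to $m$, together with Theorem 1 when $\max_j n_j$ is bounded, gives $E_{N,m}(K)\ge c/N$. Lemma 1 gives $E_{N,1}(K)=O(1/N)$. □

## 4 Multi-layer NN operators of increasing depth

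In this section we also assume:

- $(\Sigma4)$ $h$ is real analytic and $h'>0$.

**Theorem 3.** *Under $(\Sigma1)$–$(\Sigma4)$ there are a compact interval $J$ and a constant $C$, depending only on $\sigma$, with the following property. Put $Q_N=\exp(C(\log\log N)^3)$. For $a\in\mathbb N_+$ and $0<\delta<1$, let*

$$K_{a,\delta}=\{x:\ |x|\le1-\delta,\ ax\in J+\mathbb Z\}.$$

*Then for every $N\ge N_0(\sigma,a,\delta)$ there is a vector $\underline n$ with $|\underline n|\le N$ and $\min_jn_j\ge N/Q_N$, hence with at most $Q_N$ layers, such that*

$$\mathcal E(\underline n,K_{a,\delta})\le Q_N\,N^{-2}.$$

If $h=\mathrm{id}$, one layer suffices by Lemma 1. In the proof we therefore assume $h\ne\mathrm{id}$.

We need some notation. Juxtaposition of maps denotes composition, and $R_\beta(u)=u+\beta$. A *letter* is a pair $(k,l)\in\mathbb N_+\times\mathbb Z$. For a real parameter $t$, it acts as the map

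$$g_{k,l}(u)=u+\frac1k\,p(ku+lt).$$

This map commutes with $R_1$, and $g_{1,0}=h$. It will model a layer of width $kn+al$ in the variables $u=ny$ and $t=ax$.

A *word* $W=g_{k_1,l_1}\cdots g_{k_m,l_m}$ has *cost* $|W|=\sum k_i$ and *height* $\max|l_i|$. When $t$ ranges over an interval $J$, we denote by $\Lambda(W)$ the supremum of the Lipschitz constants on $\mathbb R$ of the initial subwords $g_{k_1,l_1}\cdots g_{k_i,l_i}$, $0\le i\le m$.

Inverses of letters are not available, but there are two exact symmetries. Replacing every $(k,l)$ by $(k,-l)$, or by $(dk,l)$ with $d\in\mathbb N_+$, gives the words

$$W^*(u)=-W(-u),\qquad W_{(d)}(u)=\frac1d\,W(du).$$

Both operations preserve the height and $\Lambda$. We write $v^*(u)=-v(-u)$ for other functions too.

For a real $1$-periodic function $v$, let $\bar v$ be its mean; the mean of $v^*$ is $-\bar v$. Let $\|v\|_r$ be the supremum of $|v|$ on the strip $|\operatorname{Im}u|<r$. A bound on $\|v\|_r$ includes the assertion that $v$ extends holomorphically to this strip.

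**Lemma 2.** *(i) Let $f_i=R_{\beta_i}+v_i$, $1\le i\le s$, with $\beta_i$ real and $\eta:=\sum\|v_i\|_\rho\le\rho/4$. Put $\gamma_i=\sum_{j>i}\beta_j$. Then*

$$\|f_1\cdots f_s-R_{\gamma_0}\|_{\rho/2}\le\eta,\qquad\Big\|f_1\cdots f_s-R_{\gamma_0}-\sum_iv_i(\cdot+\gamma_i)\Big\|_{\rho/2}\le\frac{4\eta^2}\rho,$$

*and each $f_1\cdots f_i$ has Lipschitz constant at most $2$ on $\mathbb R$.*

*(ii) If $q\in\mathbb N_+$ and $q\rho\ge1$, then*

$$\Big\|\frac1q\sum_{i=0}^{q-1}v\Big(\cdot+\frac iq\Big)-\bar v\Big\|_{\rho/2}\le3e^{-\pi q\rho}\|v\|_\rho.$$

*Proof.* (i) Let $|\operatorname{Im}u|<\rho/2$. By induction, $f_{i+1}\cdots f_s(u)$ is within $\eta$ of $u+\gamma_i$. It therefore lies in the strip $|\operatorname{Im}u|<3\rho/4$, where $|v_i'|\le4\|v_i\|_\rho/\rho$ by Cauchy's inequality. Summing the increments gives both estimates. On $\mathbb R$, the Lipschitz constants are at most $\prod(1+\|v_i\|_\rho/\rho)\le e^{1/4}$.

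(ii) The average retains only the Fourier coefficients whose index is divisible by $q$, and $|\hat v(k)|\le e^{-2\pi|k|\rho}\|v\|_\rho$. □

We shall approximate $R_1$ rather than the identity, because dilating a word close to $R_1$ gives words close to $R_{1/d}$. The next lemma is the main step.

**Lemma 3.** *There is $C_0\ge2$, depending only on $h$, with the following property. Let $0<r\le1$, $L\ge C_0$, $\varepsilon=2^{-L}$ and $M=L/r$, and assume $M^{C_0}\varepsilon\le1$. Let $W$ be a word beginning with the letter $h$ such that $\|W-R_1\|_r\le\varepsilon$ for all $t$ in an interval $J$. Then there is a word $\widetilde W$ of the same height, beginning with $h$, such that*

$$\|\widetilde W-R_1\|_{r/L^2}\le\varepsilon^{3/2}\quad(t\in J),\qquad|\widetilde W|\le M^{C_0}|W|,\qquad\Lambda(\widetilde W)\le C_0\Lambda(W).$$

*Proof.* For $j=1,2$, write $v=O_j$ if $\|v\|_{c/M}\le M^C\varepsilon^j$ for all $t\in J$. The constants $c,C>0$ depend only on $h$ and change finitely many times; $C_0$ is chosen last. Since $M\ge C_0$ and $M^{C_0}\varepsilon\le1$, Lemma 2(i) applies to every product of at most $M^C$ maps of the form $R_\beta+O_1$. None of the sequences of letters constructed below depends on $t$.

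*Step 1: all translations.* Let $P=\lceil L\rceil+1$. The fractions $1/d$, $1\le d\le P$, generate the group of multiples of $1/\operatorname{lcm}(1,\dots,P)$. By [9], $\operatorname{lcm}(1,\dots,P)\ge2^{P-1}\ge1/\varepsilon$. Hence every $\beta\in[-2,2]$ is within $\varepsilon$ of a sum $\sum_{d=1}^Pc_d/d$ with integer coefficients, where $0\le c_d<d$ for $d\ge2$ and $|c_1|\le P+2$.

We have $W_{(d)}=R_{1/d}+O_1$ for $d\le P$, and $W^*=R_{-1}+O_1$. Concatenating these words with the corresponding multiplicities, we obtain a word

$$T_\beta=R_\beta+O_1.$$

*Step 2: replacing an error by its mean.* Let $V=R_1+v$ be a word with $v=O_1$, and let $q=\lceil M^3\rceil$. For $s\in\{q,q+1\}$, write $T_{1/s}=R_{1/s}+\tau$ and put

$$A_s=(V\,T_{1/s})^s\,(T_{1/s}^*)^s.$$

Apply Lemma 2(i). The translations add up to $s$. Each of $v,\tau,\tau^*$ occurs $s$ times, with shifts running through all the multiples of $1/s$ modulo $1$. Since $e^{-\pi cs/M}\le\varepsilon$, Lemma 2(ii) gives

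$$A_s=R_s+s(\bar v+\bar\tau-\bar\tau)+O_2=R_{s(1+\bar v)}+O_2.$$

Thus the word $\mathcal A(V):=A_{q+1}A_q^*$, which begins with $V$, satisfies

$$\mathcal A(V)=R_{1+\bar v}+O_2. \tag{4.1}$$

*Step 3: cancelling the mean.* Let $\chi_\beta=hR_\beta h^{-1}$. The integral $\int_0^1(\chi_\beta')^2$ is continuous in $\beta$ and equals $1$ at $\beta=0$. By the Cauchy–Schwarz inequality, it exceeds $1$ unless $\chi_\beta$ is a translation. If $\chi_\beta$ were a translation for all $\beta\in[0,1]$, differentiation at $\beta=0$ would show that $h'$ is constant, that is, $h=\mathrm{id}$. We can therefore fix $\beta\in(0,1)$ and $b\in\mathbb N_+$, depending only on $h$, such that $\chi=\chi_\beta$ satisfies

$$\int_0^1\chi'(\chi^{-1}(u))\,du=\int_0^1(\chi')^2=1+\frac1b. \tag{4.2}$$

By (4.1), $U:=\mathcal A(W)=R_{1+\lambda}+O_2$, where $\lambda=\lambda(t)$ is real and $|\lambda|\le\varepsilon$.

Write $W=hH$, where $H$ is a word. The maps $h^{\pm1}$ are real on $\mathbb R$ and holomorphic, with bounded derivatives, in a fixed strip. Hence $H=h^{-1}R_1+O_1$, and we have words

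$$X:=h\,T_{\beta-1}H=\chi+O_1,\qquad Y:=h\,T_{-\beta-1}H=\chi^{-1}+O_1.$$

In particular $XY=\mathrm{id}+e$ with $e=O_1$. By Cauchy's inequality, $X'=\chi'+O_1$ and $X''=\chi''+O_1$. Since $X$ commutes with $R_1$, Taylor's formula gives

$$XUY=R_1+e+\lambda\,\chi'\circ\chi^{-1}+O_2.$$

Now consider the word

$$V=U^{b+1}\big[(XUY)^*\,XY\big]^b.$$

By Lemma 2(i) and (4.2), we have $V=R_1+v$ with $v=O_1$ and

$$\bar v=(b+1)\lambda-b\Big(\bar e+\Big(1+\frac1b\Big)\lambda\Big)+b\bar e+O_2=O_2.$$

Therefore $\widetilde W:=\mathcal A(V)=R_1+O_2$ by (4.1). For large $C_0$ we have $c/M\ge r/L^2$ and $M^C\varepsilon^2\le\varepsilon^{3/2}$, which gives the error bound.

*Step 4: cost and Lipschitz constants.* The word $\widetilde W$ begins with $W$. It is a product of at most $M^C$ words taken from $h$, $H$, the $W_{(d)}$ with $d\le P$, and their starred versions. This proves the assertions on the first letter, the height and the cost.

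The construction uses a bounded number of nested concatenations. In each of them, the products of the first few factors have bounded Lipschitz constants. This follows from Lemma 2(i), except for $X$, $Y$, $XY$ and $XUY$, which have at most three factors, each with bounded Lipschitz constant. So each concatenation multiplies the largest $\Lambda$ of its factors by at most a constant. Since $\Lambda(H)\le\operatorname{Lip}(h^{-1})\Lambda(W)$, the bound on $\Lambda(\widetilde W)$ follows. □

To start the iteration we use Herman's theorem [10] in the following form. If $F$ is an increasing real analytic diffeomorphism of $\mathbb R$ that commutes with $R_1$ and has rotation number $\omega=(\sqrt5-1)/2$, then $F=\Phi R_\omega\Phi^{-1}$ for an increasing real analytic diffeomorphism $\Phi$ commuting with $R_1$.

**Lemma 4.** *There is $r_0\in(0,1]$ such that, for every $\varepsilon>0$, there are a compact interval $J$ and a word $W$ beginning with $h$ for which $\|W-R_1\|_{r_0}\le\varepsilon$ for all $t\in J$.*

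*Proof.* Call a product of copies of $h$ and of real translations *balanced* if the translations add up to zero. A balanced product is a product of maps $h_\beta:=R_{-\beta}hR_\beta$. Note that $g_{1,l}=h_{lt}$.

We first approximate $h^{-1}$. The rotation number of $hR_\xi$ is continuous in $\xi$, and equals $0$ and $1$ at $\xi=0$ and $\xi=1$. Choose $\xi$ for which it equals $\omega$. Then $hR_\xi=\Phi R_\omega\Phi^{-1}$ and, as $h$ is odd,

$$(hR_\xi)^s(hR_{-\xi})^s=\Phi R_{s\omega}\Phi^{-1}\,\Phi^*R_{-s\omega}(\Phi^*)^{-1}.$$

Along a sequence with $s\omega\to0$ modulo $1$, this tends to the identity on a fixed strip. Deleting the first $h$, we obtain balanced products $H_s$ that tend to $h^{-1}$ on a fixed strip.

Next let $\psi=h'\circ h^{-1}-1$. Its mean is $\bar\psi=\int_0^1(h')^2-1>0$. For a large integer $q$ put $\vartheta=1/(\bar\psi q^2)$. On a fixed strip,

$$V:=hR_\vartheta h^{-1}R_{-\vartheta}=\mathrm{id}+\vartheta\psi+O(q^{-4}).$$

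Lemma 2 then gives, on smaller fixed strips,

$$\Pi:=\prod_{i=0}^{q-1}R_{-i/q}VR_{i/q}=R_{1/q}+O(q^{-2}),\qquad\Pi^q=R_1+O(q^{-1}).$$

Take $q$ large, and then replace each $h^{-1}$ in $\Pi^q$ by $H_s$ with $s$ far along the sequence. We obtain a balanced product $h_{\beta_1}\cdots h_{\beta_m}$, with $\beta_1=0$, which is within $\varepsilon/2$ of $R_1$ on a strip independent of $\varepsilon$.

Apply its factors one at a time to a point with $|\operatorname{Im}u|\le r_0$. Between the blocks approximating $V$, the imaginary part is at most $r_0+O(1/q)$ in modulus. Within a block, each partial product is a composition of boundedly many real translations and maps $h^{\pm1}$, $\Phi^{\pm1}$, $(\Phi^*)^{\pm1}$. Thus, for a small $r_0$ independent of $\varepsilon$, all intermediate points stay well inside the strip of holomorphy of $h$. The product therefore depends continuously on $\beta_1,\dots,\beta_m$ modulo $1$ in the norm $\|\cdot\|_{r_0}$.

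Fix an irrational $t_0$. Choose integers $l_i$, with $l_1=0$, such that $l_it_0$ is sufficiently close to $\beta_i$ modulo $1$. Then $W=g_{1,l_1}\cdots g_{1,l_m}$ has the required property for all $t$ near $t_0$. □

*Proof of Theorem 3.* Choose $L_0\ge C_0$ so large that $(L_0/r_0)^{C_0}\le2^{L_0}$ and $(3L^2/2)^{C_0}\le2^{L/2}$ for all $L\ge L_0$. Lemma 4 with $\varepsilon=2^{-L_0}$ provides $J$ and a word $W_0$, which remain fixed. Put

$$L_j=(3/2)^jL_0,\qquad r_{j+1}=r_j/L_j^2,\qquad M_j=L_j/r_j.$$

Since $M_{j+1}=\frac32L_j^2M_j$, we have $M_j^{C_0}\le2^{L_j}$ for every $j$, and $\log M_j=O(j^2)$. Repeated use of Lemma 3 gives words $W_j$ of fixed height with

$$\|W_j-R_1\|_{r_j}\le2^{-L_j}\quad(t\in J),\qquad\log|W_j|=O(j^3),\qquad\log\Lambda(W_j)=O(j).$$

Given $N$, take the least $j$ with $2^{-L_j}\le1/N$, so that $j=O(\log\log N)$. Write $Z=W_jW_j^*=g_1\cdots g_m$, where $g_i=g_{k_i,l_i}$. Then $|Z(u)-u|\le2/N$ for $u\in\mathbb R$ and $t\in J$, and

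$$m\le B:=\max\{|Z|,\Lambda(Z)\}\le\exp\big(C_1(\log\log N)^3\big),$$

with $C_1$ depending only on $\sigma$. We define the widths by

$$n=\lfloor N/(2B)\rfloor,\qquad n_i=k_in+al_i,\quad i=1,\dots,m.$$

The $l_i$ are bounded independently of $N$. Hence, for large $N$, we have $n/2\le n_i\le2k_in$ and $|\underline n|\le N$.

Let $x\in K_{a,\delta}$, and take $t\in J$ with $t\equiv ax\pmod1$. As long as $|y_i|\le1-\delta/2$, Lemma 1 gives

$$y_{i-1}=y_i+\frac{p(n_iy_i)}{n_i}+O(n^{-2}).$$

Since $m/n\to0$, induction shows that this holds for all $i$, and that $y_i-x=O(m/n)$.

Put $u_i=ny_i$. Then $n_iy_i\equiv k_iu_i+l_it+O(m/n)$ modulo $1$, and $n/n_i=1/k_i+O(1/n)$. Therefore $u_{i-1}=g_i(u_i)+O(m/n)$. Telescoping, we get

$$u_0-Z(u_m)=\sum_{i=1}^m\big[g_1\cdots g_{i-1}(u_{i-1})-g_1\cdots g_{i-1}(g_i(u_i))\big]=O(B^3/n).$$

As $u_m=nx$, it follows that $y_0-x=O(B^3/n^2)$. By (2.3),

$$\mathcal E(\underline n,K_{a,\delta})=O(B^3/n^2)=O(B^5/N^2).$$

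The theorem follows with $C=6C_1$. □

**Corollary 1.** *Under $(\Sigma1)$–$(\Sigma4)$ there is a finite set $\Gamma\subset\mathbb Q$ with the following property. For each $x_0\in(-1,1)\setminus\Gamma$ and each sufficiently small compact interval $K$ centred at $x_0$,*

$$c_KN^{-2}\le E_N(K)\le N^{-2}\exp\big(C(\log\log N)^3\big)\qquad\text{for all large }N,$$

*where $c_K>0$.*

*Proof.* Let $\Gamma$ consist of the rationals in $(-1,1)$ whose reduced denominator is at most $1/|J|$. If $x_0\notin\Gamma$, some positive multiple $ax_0$ lies in the interior of $J+\mathbb Z$. Then $K_{a,\delta}$ is a neighbourhood of $x_0$ for small $\delta$, and Theorems 1 and 3 apply. □

*Remark 1.* The widths do not depend on $f$, and $\|D_{\underline n}f\|_\infty\le\|f\|_\infty/\phi(1)$. The equivalence of the second modulus of smoothness with the corresponding $K$-functional [7, Chapter 6] therefore gives, for every $f\in C(I)$,

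$$\|D_{\underline n}f-f\|_{K_{a,\delta}}\le C'\Big[\omega_2\big(f,\sqrt{Q_N}/N\big)+Q_NN^{-2}\|f\|_\infty\Big].$$

For networks whose layers are all wide, as in Theorem 3, the origin is indeed exceptional.

**Theorem 4.** *Assume $(\Sigma1)$–$(\Sigma4)$ and $h\ne\mathrm{id}$. Let $\gamma>0$, and let $K\subset I$ be a neighbourhood of $0$. There is $c>0$ such that, for large $N$, every $\underline n$ with $|\underline n|\le N$ and $\min_jn_j\ge N^\gamma$ satisfies $\|D_{\underline n}\theta-\theta\|_K\ge c/N$.*

*Proof.* By analyticity, there is $\tau>0$ such that $p$ has no zero in $\Delta=(0,2\max\{\tau,h(\tau)\}]$. Put $\nu=\max_j n_j$, $\lambda_j=n_j/\nu$ and $u_j=\nu y_j$, and let $x$ range over $[0,\tau/\nu]\subset K$. We have $u_j(0)=0$ and, by Lemma 1,

$$u_{j-1}=\lambda_j^{-1}h(\lambda_ju_j)+O(N^{-2})\qquad\text{whenever }|y_j|\le1/2.$$

Each map $u\mapsto\lambda_j^{-1}h(\lambda_ju)$ is odd and increasing, and moves the points of $\Delta$ in the direction given by the sign of $p$. At least one of these maps is $h$ itself, and there are at most $N$ of them.

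Suppose that $p<0$ on $\Delta$. A bound $|u_j|\le b$ with $b\in\Delta$ is preserved by each layer up to $O(N^{-2})$, and a widest layer replaces $b$ by $h(b)$. Hence $|u_0|\le h(\tau)+O(1/N)$.

Suppose that $p>0$ on $\Delta$. If the range of $u_j$ contains $[0,b]$ with $b\in\Delta$, then by continuity the range of $u_{j-1}$ contains $[0,b-O(N^{-2})]$. At one widest layer we may again replace $b$ by $h(b)$. Hence $\max u_0\ge h(\tau)-O(1/N)$.

The range of $u_m$ is $[0,\tau]$. So in both cases $\max|u_0-u_m|\ge|p(\tau)|-O(1/N)$, and we divide by $\nu\le N$. □

## 5 Activation functions and examples

By (2.2) and Poisson's summation formula, the $k$-th Fourier coefficient of $h'$ is $\int_{\mathbb R}\sigma'(u)e^{-2\pi iku}\,du$.

Consider first the logistic function $\sigma(x)=(1+e^{-wx})^{-1}$ with slope $w>0$. The case $w=1$ is the one used in [4], and $w=2$ gives $(1+\tanh x)/2$. Here

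$$h(u)=u+\frac{2\pi}w\sum_{k=1}^\infty\frac{\sin 2\pi ku}{\sinh(2\pi^2k/w)}.$$

The function $\phi$ is meromorphic and decays exponentially as $|\operatorname{Re}u|\to\infty$. Hence the series (2.2) defines a meromorphic extension of $h$ to $\mathbb C$.

For $\sigma(x)=(1+\operatorname{erf}x)/2$, the same series defines an entire function, and the Fourier coefficients of $h'$ are $e^{-\pi^2k^2}$.

In all these cases $(\Sigma1)$–$(\Sigma4)$ hold, $\sigma$ is real analytic and $h\neq\mathrm{id}$. Theorem 2 and Corollary 1 yield the following.

**Corollary 2.** *Let $\sigma$ be the logistic, hyperbolic tangent or error function sigmoid. For all but finitely many $x_0\in(-1,1)$, every sufficiently small compact interval $K$ centred at $x_0$, and every fixed $m$,*

$$\lim_{N\to\infty}\frac{\log E_{N,m}(K)}{\log N}=-1,\qquad\lim_{N\to\infty}\frac{\log E_N(K)}{\log N}=-2.$$

The situation is different for the sigmoidal functions $\sigma(x)=\int_{-\infty}^xM_d$ considered in [4], where $M_d$ is the central B-spline of order $d\ge3$. The integer translates of $M_d$ add up to $1$, so $h=\mathrm{id}$. Lemma 1 and Theorem 1 then show that one layer already has the optimal order.

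**Corollary 3.** *For these spline activations and every compact interval $K\subset(-1,1)$, we have $E_{N,1}(K)\asymp E_N(K)\asymp N^{-2}$.*

## 6 Conclusions

For the logistic function, the improvement with depth suggested in [4] does take place locally. Near all but finitely many points, the exponent of approximation on $C^2$ rises from $1$ to $2$, even though the neurons of all the layers are counted. The exponent $2$ cannot be exceeded. The gain requires unbounded depth, and it is impossible at the endpoints.

These results are asymptotic. The interval $J$ is not explicit and may be very short. For the standard logistic function the amplitude of $p$ is about $3.4\cdot10^{-8}$, so the gain concerns very large networks and does not explain the plots in [4].

Three questions remain open. We have not determined the smallest possible exceptional set. We do not know whether one choice of widths can give the exponent $2$ on an arbitrary compact interval avoiding that set. Finally, we do not know whether depth $(\log N)^{O(1)}$ suffices, as it does in the classical Solovay–Kitaev theorem [8].
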